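# On the Minimum Width of Monotone Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with nonnegative weights and nondecreasing activations is monotone by construction. Wide networks of this kind approximate every continuous monotone function of $d$ variables. How narrow can they be if depth is free? In this paper, we show that the minimum width is $d$ or $d+1$ for the common continuous activations that give universality, and that the activation decides which. First, we prove that width $d$ is necessary and sufficient for the leaky ReLU combined with its reflection. Then, we prove that the minimum width is $d+1$ for the ReLU combined with its reflection and for the hard sigmoid. Finally, for $d\ge5$, we classify all bounded $C^3$ activations with positive derivative: the minimum width is $d+1$ if the Schwarzian derivative is nowhere positive, as for the logistic function and tanh, and it is $d$ otherwise. The lower bounds hold at every depth, even if all layers have shortcuts to the output.

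**Impact Statement.** Sign constraints are a standard way to guarantee that a prediction never decreases when an input increases. They also forbid the subtractions on which the usual constructions of narrow networks depend. Our results identify the width at which a constrained architecture becomes universal, and give explicit monotone datasets that narrower networks cannot fit.

**Index Terms.** Monotone networks, universal approximation, minimum width, shortcuts, Schwarzian derivative

## I. INTRODUCTION

In many prediction tasks, the output is required to be nondecreasing in the inputs. A long line of models enforces this requirement through the signs of the weights [1]–[5]. With a bounded activation, or with a convex activation used together with its concave reflection, these models approximate every continuous monotone function [2]–[5]. However, the width of the approximating network grows as the error tends to zero.

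For unconstrained networks, much more is known. Bounded width and unbounded depth give universality [6], and the minimum width has been determined in many settings [7]–[13]. These results do not settle the monotone case. Their constructions mix coordinates and later unmix them, while a nonnegative matrix has a nonnegative inverse only if it is a scaled permutation. Their lower bounds of $d+1$ for scalar outputs use targets that are not monotone. To our knowledge, the minimum width of monotone networks was unknown for every $d\ge2$.

Let $\Sigma$ be a family of continuous nondecreasing functions on $\mathbb R$. A *monotone network* is

$$
z^0=x,\qquad z^l=\sigma_l(W_lz^{l-1}+\theta_l)\quad(1\le l\le L),\qquad F(x)=a_L\cdot z^L+b, \tag{1}
$$

where $W_l$ and $a_L$ have nonnegative entries and $\sigma_l$ applies a member of $\Sigma$ to each coordinate. Its *width* is the size of its largest hidden layer. A network *with shortcuts* instead outputs $b+\sum_{l=0}^La_l\cdot z^l$, with all $a_l\ge0$.

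Vectors are compared coordinatewise, and $f$ is *monotone* if $x\le x'$ implies $f(x)\le f(x')$. We write $w_\Sigma(d)$ for the least width at which the networks (1) uniformly approximate every continuous monotone $f:[0,1]^d\to\mathbb R$. The *reflection* of an activation $\rho$ is $\rho^*(t)=-\rho(-t)$. The Schwarzian derivative of $\sigma$ is

$$
\mathsf S\sigma=\frac{\sigma'''}{\sigma'}-\frac32\Big(\frac{\sigma''}{\sigma'}\Big)^2 .
$$

**TABLE I.** Minimum widths proved in this paper. A smooth sigmoid is a bounded $C^3$ function with $\sigma'>0$.

| Activations | Dimension | $w_\Sigma(d)$ |
|---|---|---|
| Leaky ReLU and its reflection | $d\ge1$ | $d$ |
| ReLU and its reflection; hard sigmoid | $d\ge1$ | $d+1$ |
| Smooth sigmoid with $\mathsf S\sigma>0$ somewhere | $d\ge1$ | $d$ |
| Smooth sigmoid with $\mathsf S\sigma\le0$ (logistic, tanh, arctan, erf) | $d=1$, $d\ge5$ | $d+1$ |
| Softplus or ELU, and its reflection | $d=1$, $d\ge5$ | $d+1$ |
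| Logistic, tanh | $d=2$ | $2$ |

We make three contributions, summarized in Table I. 1) We construct narrow monotone networks that sort a dataset in place (Section III). 2) We prove matching lower bounds, the main one through a potential built from cross-ratios that no number of layers can decrease (Section IV). 3) We combine the two into a dichotomy for all smooth sigmoids when $d\ge5$ (Theorem 2). In the dimensions omitted from the table, notably $d=3,4$ for the logistic function, we prove only $d\le w_\Sigma(d)\le d+1$.

## II. RELATED WORK

Sill [1] proved universality for monotone min-max networks. Daniels and Velikova [2] treated sigmoid networks with $d$ hidden layers, and Mikulincer and Reichman [3] showed that constant depth suffices for threshold networks. Reflected activations were used by Runje and Shankaranarayana [4] and by Sartor *et al.* [5]. These studies let the width grow. In contrast, we fix the width and let the depth grow.

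Without sign constraints, Hanin and Sellke [7] showed that the minimum width of scalar ReLU networks is $d+1$ in the uniform norm. The lower bound extends to other monotone activations [8], [14]. In $L^p$ on a cube, the minimum width is $d$ for $d\ge2$, both for the ReLU [12] and for the logistic function [13]. In our problem, the two norms give the same answer.

We use several known devices. Emulating an identity neuron near a point of differentiability follows Kidger and Lyons [9]. Building a univariate function one piece per layer appears in Lin and Jegelka [15] and in Fan *et al.* [16], whose topology with shortcuts from all layers to the output is the one covered by our lower bounds. Duan *et al.* [17] showed that leaky-ReLU networks of width one approximate univariate monotone functions, which is essentially the case $d=1$ of the first row of Table I. Proving interpolation through Lie brackets follows Cuchiero *et al.* [18]. The expansion of cross-ratios by maps with negative Schwarzian derivative is classical in one-dimensional dynamics [19]. What is new here is the sorting construction and the control of cross-ratios when neurons are mixed with one another.

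## III. WIDTH UPPER BOUNDS

In this section, we assume that some $\sigma\in\Sigma$ has a positive derivative at some point $s$. This holds for every family in Table I. We begin with two reductions.

First, identity neurons may be used. As $h\downarrow0$,

$$
g_h(t)=\frac{\sigma(s+ht)-\sigma(s)}{h\sigma'(s)}\longrightarrow t \tag{2}
$$

uniformly on bounded sets. The affine maps around $\sigma$ have positive slopes and can be absorbed into the adjacent layers. Since all layers are continuous, replacing the identity neurons of a fixed network by $g_h$ changes its output on a compact set arbitrarily little.

Second, it suffices to approximate monotone labels $y:S\to\mathbb R$ on finite sets $S\subset\mathbb R^d$. Indeed, every $x\in[0,1]^d$ lies between the lowest and highest corners of a grid cell. If a monotone $F$ is within $\eta$ of $f$ on the grid, then $|F(x)-f(x)|$ is at most $\eta$ plus the oscillation of $f$ on that cell.

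Given $S$ and $y$, let $\prec$ be the total order that sorts $S$ by label, breaking ties by the sum of the coordinates and then arbitrarily. Then

$$
u\prec v\ \Longrightarrow\ y(u)\le y(v)\ \text{ and }\ u_p<v_p\ \text{ for some }p. \tag{3}
$$

We call a monotone network with one input and width at most one a *chain*.

### A. Universality at width $d$

The family $\Sigma$ is *flexible* if, for all $t_1<\dots<t_N$, all $y_1\le\dots\le y_N$ and all $\eta>0$, some chain $g$ satisfies $|g(t_k)-y_k|<\eta$ for every $k$.

**Proposition 1:** For every $\Sigma$, we have $w_\Sigma(d)\ge d$, even with shortcuts. If $\Sigma$ is flexible, then $w_\Sigma(d)=d$.

**Sketch of analysis:** We overwrite the first coordinate with a running score and keep the others. Information about the first coordinate cannot be recovered once it is lost, so we change the ranking by the score one adjacent pair at a time, and only toward $\prec$.

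**Analysis:** If the first hidden layer has fewer than $d$ neurons, then $F$ is affine along some unit direction $v$. At the center of the cube, the monotone target $\|x\|^2$ has second difference $1/8$ with step $v/4$. Hence the error is at least $1/32$.

For the upper bound, choose a linear form $\ell$ with positive coefficients that is injective on $S$. For small $\eta>0$, the score $z=x_1+\eta\ell$ is injective on $S$, and $u_1<v_1$ implies $z(u)<z(v)$. The network carries the $d$ values $(z,x_2,\dots,x_d)$.

Call $(u,v)$ an *inversion* if $u\prec v$ and $z(u)>z(v)$. By (3), every initial inversion satisfies $u_p<v_p$ for some $p\ge2$. We will never create a new inversion, so this property persists.

If there is an inversion, then there is one, say $(u,v)$, whose scores are consecutive. Choose $p\ge2$ with $\delta=v_p-u_p>0$, and let $\Delta=\max_Sx_p-\min_Sx_p$. By flexibility, some chain $g$ preserves the order of the scores, makes the gap between $v$ and $u$ smaller than $\delta$, and makes every other consecutive gap larger than $\Delta$. Update

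$$
z\leftarrow g(z)+x_p, \tag{4}
$$

while $x_2,\dots,x_d$ pass through identity neurons. The points $u$ and $v$ change places. Every other pair differs by more than $\Delta$ under $g(z)$ and keeps its order. Thus exactly one inversion disappears.

After finitely many updates, $z$ is strictly increasing along $\prec$. One more chain maps the scores arbitrarily close to the labels. ∎

### B. One additional neuron

**Proposition 2:** If some chain computes a bounded nonconstant function, then $w_\Sigma(d)\le d+1$.

**Analysis:** By rescaling the input and output of this chain, we obtain chains $H$ that converge to the unit step at every nonzero argument. We show that two neurons per layer can then do the work of a flexible chain.

Let $z$ take the values $t_1<\dots<t_N$, and let $y_1\le\dots\le y_N$ be given. First replace $z$ by $y_1+\eta(z-t_1)$ with a small $\eta>0$. For $k=1,\dots,N-1$, choose $\theta$ strictly between the current $k$th and $(k+1)$th values, and update

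$$
z\leftarrow z+(y_{k+1}-y_k)\,H(z-\theta).
$$

One neuron carries $z$ while the other evaluates $H$. Each update is strictly increasing, and $H$ can be chosen as accurate as we like on the current values. The final values are therefore arbitrarily close to $y_1,\dots,y_N$. Substituting this procedure for the chains in Proposition 1 gives width $d+1$. ∎

**Remark 1:** The hypothesis holds for every bounded nonconstant activation. It also holds for $\{\rho,\rho^*\}$ when $\rho$ is the ReLU, softplus or ELU, because $\rho^*(\rho(t)-1)$ is bounded and nonconstant.

### C. Flexible activations

**Proposition 3:** The following families are flexible: (i) the leaky ReLU $\max(t,at)$, $0<a<1$, with its reflection; (ii) a single smooth sigmoid $\sigma$ with $\mathsf S\sigma>0$ at some point.

**Analysis:** By approximation, we may assume $y_1<\dots<y_N$.

(i) Two neurons, one of each kind, compute a function with slope $1$ outside a prescribed interval and slope $a$ or $1/a$ inside it. Placing that interval within $(t_k,t_{k+1})$ multiplies this gap by any factor in $(a,1/a)$ and preserves the other gaps. Repetition produces any positive gaps.

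(ii) Let $X=\{t\in\mathbb R^N:t_1<\dots<t_N\}$. Say that $t'\in X$ is *reachable* from $t\in X$ if it is a limit of coordinatewise images of $t$ under chains. Reachability is transitive because chains are continuous, and the set reachable from $t$ is closed in $X$.

Affine chains realize the flows of the coordinatewise vector fields $\pm1$ and $\pm t$. Expanding (2) gives, uniformly on bounded sets,

$$
g_h(t)=t+h\alpha t^2+h^2\beta t^3+o(h^2),\qquad \alpha=\frac{\sigma''(s)}{2\sigma'(s)},\quad \beta=\frac{\sigma'''(s)}{6\sigma'(s)}.
$$

A bounded nonconstant function on $\mathbb R$ is neither convex nor concave, so $\alpha$ takes both signs as $s$ varies. Iterating $g_h$ is a consistent Euler scheme. Hence points along the flows of $\pm t^2$ are reachable for as long as these flows exist. The flow maps are $t\mapsto t/(1+ct)$, and

$$
\frac{g_h(t)}{1+h\alpha g_h(t)}=t+h^2(\beta-\alpha^2)t^3+o(h^2)=t+\frac{h^2}{6}\,\mathsf S\sigma(s)\,t^3+o(h^2).
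$$

The function $\psi=(\sigma')^{-1/2}$ satisfies

$$
\psi''=-\tfrac12(\mathsf S\sigma)\,\psi. \tag{5}
$$

If $\mathsf S\sigma\ge0$ everywhere, then $\psi$ is positive and concave on $\mathbb R$, hence constant, which contradicts the boundedness of $\sigma$. Thus $\mathsf S\sigma$ takes both signs, and the Euler argument also yields the flows of $\pm t^3$.

Since $[t^2\partial_t,t^k\partial_t]=(k-2)t^{k+1}\partial_t$, the fields $1,t,t^2,t^3$ generate all monomial fields. These span $\mathbb R^N$ at every point of $X$, by the Vandermonde determinant. The Chow–Rashevskii theorem states that, if the Lie algebra of a family of smooth vector fields spans every tangent space of a connected manifold, then any two points are joined by finitely many forward and backward flow segments of the family. Applying it to $X$ completes the proof. ∎

## IV. WIDTH LOWER BOUNDS

In this section, all networks may have shortcuts, except in Proposition 5. By rescaling, we work on $[-5,5]^d$.

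A function $z$ *separates* an ordered pair $(u,v)$ if its *increment* $z(v)-z(u)$ is positive. A layer separates the pair if one of its neurons does. If a layer fails to separate a pair, then so does every later layer, since later neurons are monotone functions of that layer.

### A. The ReLU and the hard sigmoid

A *clip* is a map $t\mapsto\min(\max(t,l),r)$, where either bound may be absent. The ReLU, its reflection and the hard sigmoid are clips, up to increasing affine maps.

**Proposition 4:** For every $d\ge1$, every monotone network of width at most $d$ with clip activations has uniform error at least $1/3$ on

$$
f(x)=\big(\max_ix_i-2\big)^+-\big(-2-\min_ix_i\big)^+ .
$$

**Analysis:** Let $X_i=\mathbf 1+e_i$ and $Y_i=3e_i$, so that $f(\pm X_i)=0$ and $f(\pm Y_i)=\pm1$. The *pairs of index $i$* are $(X_i,Y_i)$ and $(-Y_i,-X_i)$. Both have difference $\delta_i=e_i-\sum_{p\ne i}e_p$.

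Split the hidden computation into steps, each of which is a nonnegative affine map or a one-sided clip of a single neuron. Let $z$ be the state after some step. Let $\Lambda(x)=Mx+\theta$, with $M\ge0$, be the map obtained by omitting all clips so far. We claim that, as long as the state separates all $2d$ pairs,

$$
z(\pm X_j)=\Lambda(\pm X_j),\qquad z(Y_j)\le\Lambda(Y_j),\qquad z(-Y_j)\ge\Lambda(-Y_j)\qquad\text{for all }j. \tag{6}
$$

This holds at the input and is preserved by affine steps. Consider a clip $z_k\leftarrow\min(z_k,r)$; clips from below are symmetric.

Before the clip, a neuron whose row of $M$ is $\nu$ has increment at most $\nu\cdot\delta_i$ on the pairs of index $i$. This number is positive for at most one $i$. There are $d$ indices and at most $d$ rows, so positivity matches rows to indices bijectively. Let $i$ be the index of row $k$. Its $i$th entry is its largest, so $z_k(X_i)\ge z_k(\pm X_j)$ for all $j$. Also $z_k(X_i)\ge z_k(-Y_j)$ by monotonicity.

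If $r\le z_k(X_i)$, then no neuron separates $(X_i,Y_i)$ after the clip. Otherwise, only the values at the points $Y_j$ can change, and they decrease. This proves (6).

Let $(u,v)$ be the first pair that ceases to be separated, or any pair if none does. Every hidden neuron and every input coordinate $z$ satisfies

$$
z(v)-z(u)\le\tfrac12\big(z(X_1)-z(-X_1)\big).
$$

While (6) holds, this follows from $\nu\cdot\delta_i\le\nu\cdot X_1$. Afterwards, the left side is nonpositive and the right side is nonnegative. The output $F$ inherits the inequality. If its error is $\eta$, then $1-2\eta\le\eta$. ∎

### B. Expanding activations

We call $\sigma$ *expanding* if it is $C^1$, $\sigma'>0$, and $(\sigma')^{-1/2}$ is convex. By (5), for $C^3$ functions the last condition means $\mathsf S\sigma\le0$. For tanh, arctan, softplus and the standard ELU, the function $(\sigma')^{-1/2}$ is respectively

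$$
\cosh t,\qquad \sqrt{1+t^2},\qquad \sqrt{1+e^{-t}},\qquad \max(1,e^{-t/2}).
$$

All four are therefore expanding. So are the logistic function, erf, and the reflection of any expanding activation.

**Theorem 1:** For every $d\ge5$, there is a continuous monotone function $f$ on which every monotone network of width at most $d$ with expanding activations has uniform error at least $1/4$. The error is attained on a fixed set of $2d^2$ points with labels in $\{-1,0,1\}$.

**Sketch of analysis:** We build a dataset that ties each of the $d$ neurons of a layer to one input coordinate. A neuron can escape this role only by closing a gap in the middle of its range. Adding other neurons does narrow that gap, but it also narrows thin gaps at both ends of the range, and these must stay open. An expanding activation cannot restore both ends relative to the middle.

**Preliminaries:** For $q<s\le t<r$, the hyperbolic distance in the interval $(q,r)$ is

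$$
D_{q,r}(s,t)=\log\frac{(t-q)(r-s)}{(s-q)(r-t)}=\int_s^t\Big(\frac1{x-q}+\frac1{r-x}\Big)dx .
$$

**Lemma 1:** If $\sigma$ is expanding, then $D_{\sigma(q),\sigma(r)}(\sigma(s),\sigma(t))\ge D_{q,r}(s,t)$.

*Proof.* Fix $x\in(q,r)$, and let $L$ be a supporting line of $(\sigma')^{-1/2}$ at $x$, with slope $k$. If $L(q)>0$, then

$$
\sigma(x)-\sigma(q)\le\int_q^xL^{-2}=\frac{x-q}{L(q)L(x)}.
$$

Using $\sigma'(x)=L(x)^{-2}$, we obtain

$$
\frac{\sigma'(x)}{\sigma(x)-\sigma(q)}\ge\frac{L(q)}{L(x)(x-q)}=\frac1{x-q}-\frac{k}{L(x)}.
$$

This inequality is trivial if $L(q)\le0$. In the same way,

$$
\frac{\sigma'(x)}{\sigma(r)-\sigma(x)}\ge\frac1{r-x}+\frac k{L(x)}.
$$

Add the two inequalities and integrate from $s$ to $t$. ∎

A *frame* is a collection of real numbers

$$
q<v_p\le\xi<\zeta\le u_p<r, \tag{7}
$$

with $p$ ranging over a finite set, whose potential

$$
\Phi=D_{q,r}(\xi,\zeta)-2\sum_p\Big(e^{-D_{q,r}(v_p,\xi)}+e^{-D_{q,r}(\zeta,u_p)}\Big)
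$$

is positive. By Lemma 1, expanding activations map frames to frames. So do increasing affine maps. The next lemma handles the addition of other neurons.

**Lemma 2:** Given a frame, let $0\le c_p<\min(v_p-q,\,r-u_p)$ and $c=\sum_pc_p$. Then

$$
q+c,\qquad v_p+c-c_p,\qquad \xi+c,\qquad \zeta,\qquad u_p+c_p,\qquad r \tag{8}
$$

is also a frame.

*Proof.* Replace every $c_p$ in (8) by $\tau c_p$, and let $\tau$ increase from $0$ to $1$. We keep the letters of (7) for the moving numbers. All inequalities in (7) persist, except possibly $\xi<\zeta$.

The lengths $A=\xi-q$ and $B=r-\zeta$ are constant. The gap $G=\zeta-\xi$ decreases at rate $c$, and $m_p=v_p-q$ decreases at rate $c_p$. Put $T=A+G+B$. While $G>0$,

$$
\frac{d}{d\tau}D_{q,r}(\xi,\zeta)=\frac{d}{d\tau}\log\frac{(A+G)(B+G)}{AB}\ge-c\Big(\frac1A+\frac1B\Big).
$$

Next,

$$
e^{-D_{q,r}(v_p,\xi)}=\frac{m_p}{A}\cdot\frac{B+G}{(B+G)+(A-m_p)}.
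$$

The second factor is nonincreasing, because $B+G$ does not increase and $A-m_p\ge0$ does not decrease. It is also at least $(B+G)/T$. Hence

$$
\frac{d}{d\tau}e^{-D_{q,r}(v_p,\xi)}\le-c_p\frac{B+G}{AT}=-c_p\Big(\frac1A-\frac1T\Big).
$$

Symmetrically, the derivative of $e^{-D_{q,r}(\zeta,u_p)}$ is at most $-c_p(1/B-1/T)$. Summing these estimates gives

$$
\frac{d\Phi}{d\tau}\ge c\Big(\frac1A+\frac1B-\frac4T\Big)\ge0,
$$

since $T\ge A+B$. Thus $D_{q,r}(\xi,\zeta)\ge\Phi(\tau)\ge\Phi(0)>0$. This distance would tend to zero if $G$ did, so $G$ stays positive up to $\tau=1$. ∎

**Analysis of Theorem 1:** We proceed in five steps.

*Step 1: the dataset.* Let $0<\varepsilon<1$ be small. For $i\ne p$, define:

- $P_i$ has coordinate $i$ equal to $3+\varepsilon$ and all others equal to $-4$.
- $U_{ip}$ has coordinate $i$ equal to $3$, coordinate $p$ equal to $2$, and all others equal to $-1$.
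- $Q_i=-P_i$ and $V_{ip}=-U_{ip}$.

Give the label $-1$ to the $U$-points, $0$ to the $P$- and $Q$-points, and $1$ to the $V$-points.

These labels are monotone. Since $d\ge5$, any $V$-point and any $U$-point have a coordinate in which they equal $1$ and $-1$, respectively. So no $V$-point lies below a $U$-point. All coordinates of $U$- and $V$-points lie in $[-3,3]$, while each $P$- or $Q$-point has a coordinate above $3$ and a coordinate below $-3$. So these two groups are incomparable.

Let $S$ be the set of these points and $y$ their labels. For large $K$, the function

$$
f(x)=\max_{s\in S}\big[y(s)-K\|(s-x)^+\|_\infty\big]
$$

is a continuous monotone extension of $y$. We will use the relation

$$
P_i\le Q_j\qquad(i\ne j). \tag{9}
$$

The *upper pairs of index $i$* are $(U_{ip},P_i)$, and the *lower pairs of index $i$* are $(Q_i,V_{ip})$, for $p\ne i$. The target has increment $1$ on each pair.

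*Step 2: the invariant.* A monotone function $z$ has *type $i$* if it separates all pairs of index $i$ and, for each $\gamma\in\{-\frac32,\frac32\}$, there is a frame, indexed by $p\ne i$, such that

$$
\begin{gathered}
z(Q_i)\ge q,\qquad z(V_{ip})\le v_p,\qquad z(U_{ip})\ge u_p,\qquad z(P_i)\le r,\\
z(V)\le\xi\quad\text{for every $V$-point whose $i$th coordinate is below }\gamma,\\
z(U)\ge\zeta\quad\text{for every $U$-point whose $i$th coordinate is above }\gamma.
\end{gathered} \tag{10}
$$

Expanding activations and increasing affine maps preserve types.

The input $x_i$ has type $i$. Take $q=-3-\varepsilon$, $v_p=-3$, $u_p=3$, $r=3+\varepsilon$, and $(\xi,\zeta)=(-2,-1)$ or $(1,2)$. In both cases $\Phi\to\log(5/2)$ as $\varepsilon\to0$. We fix $\varepsilon$ so that both potentials are positive.

Suppose that $z_p$ has type $p$. Let $\mu_p$ be its maximum over all $V$-points. Let $\lambda_p\le\mu_p$ be its maximum over the $V$-points whose $p$th coordinate is at most $-2$. Since $\xi<\zeta$ in both frames,

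$$
z_p(U)\ge\lambda_p\ \text{ for every $U$-point},\qquad z_p(U)\ge\mu_p\ \text{ if its $p$th coordinate is at least }2. \tag{11}
$$

Together with (9) and the separation of the pairs of index $p$, this gives, for $j\ne p$,

$$
z_p(P_j)\le z_p(Q_p)<\lambda_p\le\mu_p<z_p(P_p)\le z_p(Q_j). \tag{12}
$$

Put $\alpha_p=z_p(P_p)-\mu_p>0$ and $\beta_p=\lambda_p-z_p(Q_p)>0$. By (11) and (12), the increments of $z_p$ obey the following bounds.

| | Index $p$ | Index $j\ne p$ |
|---|---|---|
| Upper pair | $\le\alpha_p$ | $\le-\beta_p$ |
| Lower pair | $\le\beta_p$ | $\le-\alpha_p$ |

In Steps 3 and 4, suppose that a layer consists of neurons $z_1,\dots,z_d$ of types $1,\dots,d$, and that the next layer has at most $d$ neurons and separates every pair. We show that the next layer again has one neuron of each type.

*Step 3: each new neuron serves one index.* A neuron separates the same pairs as its preactivation $g=\sum_pa_pz_p+\theta$, where $a_p\ge0$. If $g$ separates an upper pair of index $i$, then $a_i\alpha_i>\sum_{p\ne i}a_p\beta_p$. If it separates a lower pair of index $i$, then $a_i\beta_i>\sum_{p\ne i}a_p\alpha_p$. In either case $a_i>0$. Put $\kappa_i=\log(\alpha_i/\beta_i)$. For $i\ne j$, we deduce:

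(a) $g$ cannot separate an upper pair of index $i$ and a lower pair of index $j$, since this would give $a_i\alpha_i>a_j\beta_j>a_i\alpha_i$.

(b) If $g$ separates upper pairs of indices $i$ and $j$, then $\kappa_i+\kappa_j>0$, by multiplying the two inequalities.

(c) If $g$ separates lower pairs of indices $i$ and $j$, then likewise $\kappa_i+\kappa_j<0$.

Say that a new neuron *owns* $i$ if it separates both an upper and a lower pair of index $i$. By (a), it then separates no pair of another index.

Suppose that the set $R$ of indices without an owner is nonempty. At most $|R|$ neurons are not owners. Choose $k\in R$ minimizing $|\kappa_k|$, and put

$$
R_-=\{k\}\cup\{i\in R:\kappa_i<0\},\qquad R_+=\{k\}\cup\{i\in R:\kappa_i\ge0\}.
$$

Distinct $i,j\in R_-$ have $\kappa_i+\kappa_j\le0$, and distinct $i,j\in R_+$ have $\kappa_i+\kappa_j\ge0$. Select one upper pair for each index in $R_-$ and one lower pair for each index in $R_+$. These are $|R|+1$ pairs, and no owner separates any of them. By (a)–(c), and because $k$ has no owner, no neuron separates two of them. This is a contradiction.

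Hence the new layer consists of exactly one owner for each index. The owner of $i$ separates all pairs of index $i$, since no other neuron separates any.

*Step 4: the owner of $i$ has type $i$.* After an increasing affine change, its preactivation is

$$
g=z_i+E,\qquad E=\sum_{p\ne i}a_p(z_p-\lambda_p).
$$

Put $c_p=a_p(\mu_p-\lambda_p)\ge0$ and $c=\sum_{p\ne i}c_p$. By (11), (12) and the definitions of $\lambda_p$ and $\mu_p$, for all $U$- and $V$-points,

$$
\begin{gathered}
E(Q_i)\ge c,\qquad E(V_{ip})\le c-c_p,\qquad E(V)\le c,\\
E(U)\ge0,\qquad E(U_{ip})\ge c_p,\qquad E(P_i)\le0 .
\end{gathered}
$$

Take either frame of $z_i$. These bounds show that $g$ satisfies (10) with the numbers (8). Since $g$ separates all pairs of index $i$,

$$
q+c\le g(Q_i)<g(V_{ip})\le v_p+c-c_p,\qquad u_p+c_p\le g(U_{ip})<g(P_i)\le r.
$$

Thus $c_p<\min(v_p-q,r-u_p)$, and Lemma 2 shows that (8) is a frame. So $g$ has type $i$, and the activation preserves this type.

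*Step 5: the error.* Consider the first layer that fails to separate some pair, and let $(u,v)$ be such a pair. If there is no such layer, take any pair. By induction, all neurons before that layer have types, as do the inputs.

Let $i$ be the index of $(u,v)$, and choose $j,k$ so that $i,j,k$ are distinct. We claim that every hidden neuron and every input coordinate $z$ satisfies

$$
z(v)-z(u)\le z(Q_j)-z(P_k). \tag{13}
$$

The right side is nonnegative by (9), so we may assume that $z$ separates $(u,v)$. Then $z$ comes before the failing layer, and its type is $i$ by the increment bounds of Step 2. Now (11), (12) and the definition of $\mu_i$ give $z(v)\le z(Q_j)$ and $z(u)\ge z(P_k)$, which proves (13).

The output $F$ is a nonnegative combination of these functions plus a constant, so it also satisfies (13). For $f$, the left side is $1$ and the right side is $0$. Hence $|F-f|\ge1/4$ at one of the four points. ∎

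**Remark 2:** The hypothesis $d\ge5$ is needed only in Step 1, to make the labels monotone. The theorem allows a different expanding activation at every neuron and weights of any magnitude.

### C. A dichotomy for smooth sigmoids

**Theorem 2:** Let $\sigma$ be bounded and $C^3$ with $\sigma'>0$, and let $d\ge5$. Then

$$
w_{\{\sigma\}}(d)=\begin{cases}d+1,&\text{if }\mathsf S\sigma\le0\text{ everywhere},\\ d,&\text{otherwise}.\end{cases}
$$

The same values hold for networks with shortcuts.

**Analysis:** In the first case, $\sigma$ is expanding by (5), so Theorem 1 and Proposition 2 apply. In the second case, Propositions 1 and 3 apply. ∎

**Remark 3:** For $d\ge5$, $\tanh t$ needs width $d+1$. In contrast, $\tanh(t-3)+\tanh(t+3)$ needs only width $d$: its derivative is smaller at $0$ than at $\pm3$, so $(\sigma')^{-1/2}$ is not convex.

The next result shows that some restriction on the dimension is necessary in Theorem 2.

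**Proposition 5:** Without shortcuts, width one is not universal for $d=1$ with expanding activations. For tanh and the logistic function, $w_\Sigma(2)=2$.

**Analysis:** By Lemma 1, a nonconstant chain $g$ of expanding activations satisfies $D_{g(0),g(3)}(g(1),g(2))\ge\log4$. Its values at $0,1,2,3$ therefore cannot approach $0,1,1,2$. This proves the first statement.

For the second, it suffices to treat tanh, which differs from the logistic function by increasing affine maps. As in Proposition 1, start with $z_i=x_i+\eta\ell$ for $i=1,2$, both injective on $S$.

We first describe one operation. Fix $v\in S$ and $\{i,p\}=\{1,2\}$, and put $J=\{z_i\ge z_i(v)\}$ and $I=\{z_p\ge z_p(v)\}$. Replace $z_i$ by $\tanh(K(z_i-\theta))$ with $\theta<\min_Sz_i$. As $K\to\infty$, the exponential tail makes the diameter of $z_i(J)$ negligible compared with every consecutive gap below $z_i(v)$. Choose $c$ larger than that diameter and smaller than those gaps.

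Adding $c\mathbf 1_I$ to $z_i$ moves $J\cap I$ above $J\setminus I$ and preserves all other comparisons. To implement this addition, replace $z_p$ by a rescaled tanh of $z_p$ that is sufficiently close to $\mathbf 1_I$, and add $cz_p$ to $z_i$. The order induced by $z_p$ is unchanged.

List $S$ as $s_1\succ s_2\succ\cdots$. Suppose that both neurons rank $s_1,\dots,s_k$ at the top in this order, and rank the other points as they did initially. Let $v=s_{k+1}$. By (3), $J\cap I=\{s_1,\dots,s_{k+1}\}$. Applying the operation with $i=1$ and then with $i=2$ moves $v$ to position $k+1$ in both rankings and changes nothing else.

Eventually $z_1$ increases along $\prec$. Reset $z_2$ to the smallest label. For each consecutive gap of $z_1$, turn $z_1$ into an approximate step at that gap, which preserves its order, and add to $z_2$ this step times the corresponding label difference. Then $z_2$ approximates the labels. ∎

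## V. DISCUSSION

Table I is unchanged if the error is measured in $L^p$, $1\le p<\infty$. The value of a monotone function at an interior point lies between its averages over small cubes just below and just above that point. Hence $L^p$ convergence of monotone functions to a continuous target implies uniform convergence on compact subsets of the interior, and all our lower bounds are witnessed on such subsets.

This isolates the cost of the sign constraint. With signed weights, ReLU and logistic networks of width $d\ge2$ are dense in $L^p([0,1]^d)$ [12], [13]. By Proposition 4 and Theorem 1, their monotone counterparts of the same width miss some monotone targets (for $d\ge5$ in the logistic case). By Proposition 2, one more neuron per layer removes the obstruction.

Our constructions use weights of very different magnitudes and depths that grow with the dataset. They establish what narrow monotone networks can represent, and make no claim about what gradient descent finds.

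## VI. CONCLUSION

We have determined the minimum width of monotone networks in every dimension for the ReLU and leaky ReLU with their reflections and for the hard sigmoid, and in every dimension $d\ge5$ for all smooth sigmoids. In the smooth case, the sign of the Schwarzian derivative decides between $d$ and $d+1$. For the logistic function, only $d=3$ and $d=4$ remain undecided. These two cases and the minimum width for vector-valued monotone maps are natural next questions.
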